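# Pairing rules and popularity in the Hospital Residents setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** To vote between two matchings, a hospital with several seats pairs the residents it would gain with those it would lose. Nasre and Rawat pair them in sorted order, while Brandl and Kavitha pair them adversarially. The maximum size of a popular matching is the same under both rules. We ask what the choice of pairing does change.

For Hospital Residents instances with bounded quotas, we prove a dichotomy over all rules that depend only on how the two sets interleave in the hospital's list. Either the rule has the same popular matchings as the adversarial rule, or testing popularity is coNP-complete and the min-cost popular perfect matching problem is $\Sigma_2^p$-complete. Every such rule that treats the two matchings symmetrically, including the sorted rule, is of the second kind already for quota two.

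Two things do not depend on the pairing, even under laminar class quotas, provided that only exchangeable residents are paired. One is the strongly popular matching, if there is one. The other, when a stable matching is perfect, is the set of edges that lie in popular matchings. We compute both in polynomial time. If just one seat is left empty, deciding whether an edge lies in a popular matching becomes $\Sigma_2^p$-complete under the sorted rule.

## 1 Introduction

A department with two posts is asked to compare two staffing plans. The current plan gives it its first and third choices, and the proposed plan gives it its second and fourth. It has one vote per post. If it compares best with best and worst with worst, both votes go to the current plan. If it compares its second choice with its third, and its fourth with its first, the votes split. A definition of popularity with one vote per post has to settle this ambiguity.

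Nasre and Rawat [15] settle it by a correspondence function **corr**, which compares best with best while respecting the hospital's classification of its residents. Brandl and Kavitha [2] use the comparison that is worst for the current plan. Nasre and Nimbhorkar [14] let each hospital choose. The choice can look immaterial, since one algorithm finds a largest popular matching for all of them [2, 4]. We study its effect on the other popular matchings: can they be recognized, and which pairs can they contain?

An HR$^+$ instance is a bipartite graph $G=(\mathcal R\cup\mathcal H,E)$ of residents and hospitals, with $n$ vertices and $m$ edges. Every vertex ranks its neighbours strictly, and hospital $h$ has a quota $q(h)$. In an LCSM$^+$ instance, each hospital also has a laminar family of classes of residents, each with an upper quota. All quotas are positive. A set of residents is *feasible* for $h$ if it respects all quotas of $h$. A *matching* $M$ gives each resident $r$ at most one hospital $M(r)$, and each hospital a feasible set $M(h)$. It is *perfect* if all residents are matched and $|M(h)|=q(h)$ for all $h$.

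A matching is *popular* if no matching beats it in the vote. A maximum cardinality matching is *max-popular* if no maximum cardinality matching beats it. When a perfect matching exists, the max-popular matchings are also called *popular perfect matchings*.

**Voting by a pairing rule:** A *pairing rule* chooses the pairs from the way the gained and lost residents interleave in the hospital's list. In Section 2 we attach to each rule $\rho$ a number $k(\rho)\in\{2,3,\dots,\infty\}$. It is $\infty$ for the adversarial rule. It is $2$ for every rule that treats the two matchings symmetrically, and for the rule behind the weak popularity of [2]. Our results are as follows.

- **A dichotomy.** Fix $\rho$ and an integer $Q$, and consider HR$^+$ instances with quotas at most $Q$. If $Q<k(\rho)$, the popular and max-popular matchings are those of the adversarial rule (Theorem 1). Otherwise, testing popularity is coNP-complete, and the min-cost popular perfect matching problem is $\Sigma_2^p$-complete (Theorem 3 and Corollary 1).
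- **A characterization for the sorted rule.** It gives an $O(2^t n^3)$ popularity test for HR$^+$ instances in which $t$ hospitals have quota above one (Theorem 2).
- **Popular edges.** In an LCSM$^+$ instance with a perfect stable matching, the edges that lie in popular matchings are the same for all *admissible* schemes, that is, those that pair only exchangeable residents. These include **corr**. The edges can be found in polynomial time (Theorem 4). With a single empty seat, the problem is $\Sigma_2^p$-complete for quota two and every rule with $k(\rho)=2$ (Theorem 3).
- **Strong popularity.** In every LCSM$^+$ instance, a matching that beats all others under one admissible scheme does so under all of them. If it exists, it can be found in polynomial time (Theorem 5).

The closest work is that of Kavitha and Makino [12], who find a min-cost popular perfect matching in polynomial time under the adversarial rule, without classes. For bounded quotas, our dichotomy determines exactly which rules their theorem extends to, unless P = NP. Theorem 4 adds classes to the single-edge case of their problem. It also covers **corr**, whose popular matchings have no efficiently checkable certificates unless NP = coNP. Király and Mészáros-Karkus [13] find strongly popular $b$-matchings in polynomial time. Theorem 5 treats classes and all admissible schemes, in the many-to-one setting with strict lists.

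**Related Work:** Popularity goes back to Gärdenfors [8]. With unit quotas, both testing popularity [1] and the popular edge problem [5] are polynomial, while forcing two edges is NP-hard [6]. The characterization of popular matchings in [15] quantifies over all competing matchings, so it does not supply an efficient test. Csáji, Király and Yokoi [4] find largest popular matchings under matroid constraints. They also prove coNP-hardness for lexicographic voting, in which each agent has one vote and popular matchings need not exist. Under all rules considered here they do exist. The existence of popular partitions in certain hedonic games is $\Sigma_2^p$-complete [3].

**Organization:** Section 2 defines pairings and decomposes an election into paths and cycles. Section 3 gives the characterizations, and Section 4 the hardness results. Section 5 treats popular edges and strong popularity with classes, and ends with a short discussion.

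## 2 Pairings and popularity

### 2.1 Pairings, schemes and rules

For a vertex $u$, let $vote_u(v,v')$ be $+1$, $-1$ or $0$ according as $u$ prefers $v$, prefers $v'$, or $v=v'$. Being unmatched is worst.

Suppose that $N$ challenges $M$. The *newcomers* at $h$ are $N(h)\setminus M(h)$, and the *leavers* are $M(h)\setminus N(h)$. Pad the smaller of these sets with dummies, which $h$ ranks last. A *pairing* $P$ consists of a bijection from newcomers to leavers at every hospital. Its *value* at $h$ is the sum of $vote_h(x,a)$ over its pairs $(x,a)$ at $h$. Put

$$\Delta_P(N,M)=\sum_{r\in\mathcal R} vote_r(N(r),M(r))+\sum_{h\in\mathcal H}(\text{value of $P$ at }h).$$

We say that $N$ *beats* $M$ under $P$ if this is positive. Reading the pairs backwards gives $\Delta_P(M,N)=-\Delta_P(N,M)$.

A pairing is *admissible* if, for each pair $(x,a)$ at $h$, both $M(h)-a+x$ and $N(h)-x+a$ are feasible, with dummies ignored. In an HR$^+$ instance every pairing is admissible. An *admissible scheme* selects, in any manner, an admissible pairing for each ordered pair $(N,M)$. Popularity is always relative to a scheme.

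The function **corr** of [15] works upwards through the tree of classes, whose root consists of all neighbours of $h$. In each class it pairs as many still unpaired newcomers and leavers as possible, best with best. Those left over at the root receive dummies.

This scheme is admissible, by the argument of [15, Lemma 1]. If a class $C$ contains a newcomer $x$ but not its partner, then $x$ was left over in $C$. Hence $|M(h)\cap C|<|N(h)\cap C|$, and $M(h)$ has room for $x$ in $C$. Leavers are symmetric.

For HR$^+$ instances we single out a natural family of schemes. List the padded newcomers and leavers in the order of $h$, and write $\mathsf x$ for a newcomer and $\mathsf a$ for a leaver. This is the *word* of $h$.

**Definition 1.** A *pairing rule* $\rho$ assigns to every word a bijection from its letters $\mathsf x$ to its letters $\mathsf a$. It is *optimal* on a word if this bijection has the largest possible value. Let $k(\rho)$ be the least $k$ such that $\rho$ fails to be optimal on one of the *alternating* words $(\mathsf{xa})^k$ and $(\mathsf{ax})^k$. If there is no such $k$, put $k(\rho)=\infty$.

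The largest values on these two words are $k$ and $k-2$, respectively. The *adversarial* rule of [2] is optimal on every word. Weak popularity [2] always uses the smallest value, so its rule has $k(\rho)=2$. The *sorted* rule pairs the $i$-th $\mathsf x$ with the $i$-th $\mathsf a$; it is **corr** without classes.

A rule is *symmetric* if exchanging the two letters negates its value. The sorted rule is symmetric. The values of a symmetric rule on $\mathsf{xaxa}$ and $\mathsf{axax}$ sum to $0$, whereas the optima sum to $2$. So every symmetric rule has $k(\rho)=2$.

**Illustrative example.** Let $q(h)=2$ and $q(g)=q(g')=1$, with these lists.

| Residents | Hospitals |
|---|---|
| $r_1:\ g,h$ | $h:\ r_1,r_2,r_3,r_4$ |
| $r_2:\ g,h$ | $g:\ r_1,r_2$ |
| $r_3:\ h,g'$ | $g':\ r_3,r_4$ |
| $r_4:\ h,g'$ | |

Take $M=\{r_1h,r_2g,r_3h,r_4g'\}$ and $N=\{r_1g,r_2h,r_3g',r_4h\}$. The vertices other than $h$ give $N$ a lead of two votes. The word of $h$ is $\mathsf{axax}$. Hence $N$ wins under the adversarial rule, but only ties under the sorted rule. Theorem 2 will show that $M$ is popular under the sorted rule.

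### 2.2 Stable matchings

An edge $(r,h)\notin S$ *blocks* a matching $S$ if $r$ prefers $h$ to $S(r)$, and either $S(h)+r$ is feasible or $S(h)-r'+r$ is feasible for some $r'\in S(h)$ ranked below $r$. A matching with no blocking edge is *stable*. Every LCSM$^+$ instance has a stable matching, computable in polynomial time [10]. We need the following form of a standard fact.

**Lemma 1.** Let $S$ be stable, let $M$ be any matching, and let $P$ be admissible. Then $\Delta_P(S,M)\ge0$. If equality holds, then $M$ matches every resident matched in $S$, and $|M(h)|\ge|S(h)|$ for all $h$.

*Proof.* Take $(a,h)\in M\setminus S$, and let $x$ be the partner of $a$ at $h$. Since $S(h)-x+a$ is feasible and $S$ is stable, the vote of $a$ and the vote of $h$ on this pair do not both favour $M$. The votes not yet counted come from residents matched only in $S$, and from pairs with a dummy on the side of $M$. All of these favour $S$. ∎

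### 2.3 Decomposing an election

From here to the end of Section 4 there are no classes. The *exchange digraph* of $M$ has as nodes the residents, a *source* for every hospital, and a *sink* for every hospital with an empty seat. Sources and sinks stand for dummies. The arcs *at* $h$ are the following.

- For $(x,h)\in E\setminus M$, there is an arc $x\to a$ whenever $a\in M(h)$ or $a$ is the sink of $h$. Its weight is $vote_x(h,M(x))+vote_h(x,a)$.
- There is an arc of weight $-1$ from the source of $h$ to each $a\in M(h)$. On this arc the vote of $h$ is $-1$.

A *move* is a simple directed cycle, or a nontrivial simple directed path that starts at a source or an unmatched resident and does not join the source and sink of one hospital. Its *score* is its weight, reduced by one if it is a path ending at a resident.

Given a move $K$, let the tail of each arc take the seat of its head. This gives a matching $M\oplus K$. The arcs of $K$ form a pairing, under which $\Delta(M\oplus K,M)$ is the score of $K$.

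**Lemma 2.** Let $P$ be a pairing for $(N,M)$. Its pairs, viewed as arcs, split into moves whose scores sum to $\Delta_P(N,M)$. If $M$ and $N$ both have maximum cardinality, each of these moves preserves the size of $M$.

*Proof.* Every resident or dummy is the tail of at most one pair and the head of at most one. So the components are paths and cycles. A path starts at a dummy or at a resident unmatched in $M$. Its ends are not dummies of the same hospital, since a hospital pads only one side. Thus each component is a move, and every vote is counted in exactly one score.

If $M$ is maximum, no move increases its size. If $N$ is also maximum, the changes in size sum to zero, so all of them are zero. ∎

## 3 Structural characterization of popular matchings

Suppose that a move has two arcs $x\to a$ and $x'\to a'$ at one hospital. Replacing them by $x\to a'$ and $x'\to a$ gives another pairing for the same two matchings. This pairing has two components, each containing one of the new arcs. We call the operation *splitting*. A similar operation is used in [12] to remove repeated edges.

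**Theorem 1.** Consider an HR$^+$ instance whose quotas are all smaller than $k(\rho)$. A matching is popular under $\rho$ iff it has no move of positive score. A maximum matching is max-popular under $\rho$ iff it has no size-preserving move of positive score. Hence both notions agree with those of the adversarial rule, and both can be tested in $O(n^3)$ time.

*Proof.* We argue for popularity. For max-popularity, use only size-preserving moves; by Lemma 2, splitting stays within them.

If $M$ is beaten, Lemma 2 gives a positive move. Conversely, let $K$ be a positive move with fewest arcs. Suppose that the word of some hospital, for $M\oplus K$ against $M$, has two equal consecutive letters. These compare in the same way with every letter of the other kind. So splitting their two arcs preserves the total score, and one of the two smaller moves is positive. This is a contradiction.

Thus every word is alternating and has length less than $2k(\rho)$. The rule is optimal on these words, so $M\oplus K$ beats $M$ under $\rho$.

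For the test, run the Floyd–Warshall algorithm. If there is no positive cycle, it gives the heaviest simple path between each permitted pair of ends. ∎

Call a move *unanimous* if each hospital casts the same vote on all of its arcs in the move.

**Theorem 2.** In an HR$^+$ instance, a matching is popular under the sorted rule iff it has no unanimous move of positive score. This can be tested in $O(2^tn^3)$ time, where $t$ hospitals have quota above one.

*Proof.* Let $K$ be unanimous and positive. At a hospital whose votes in $K$ are all $-1$, sorting cannot lower the value. At a hospital whose votes are all $+1$, the partners of the $i$ best leavers are $i$ newcomers better than the $i$-th best leaver. So all its sorted votes are $+1$ too. Hence $M\oplus K$ beats $M$.

Conversely, suppose that $M$ is beaten. By Lemma 2 there is a positive move whose arcs at each hospital are order-preserving. Choose such a move with fewest arcs, and let $x_1\to a_1,\dots,x_j\to a_j$ be its arcs at $h$, from best to worst.

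Splitting two consecutive arcs of this sequence gives two order-preserving moves, because the new arcs fall into different moves. The table gives the sum of the two votes of $h$ for each possible order of the four ends.

| Order | xxaa | xaxa | xaax | axxa | axax | aaxx |
|---|---|---|---|---|---|---|
| Before splitting | 2 | 2 | 0 | 0 | −2 | −2 |
| After splitting | 2 | 0 | 0 | 0 | 0 | −2 |

By minimality, splitting must lower the total score. So every two consecutive arcs have the order $\mathsf{xaxa}$. If $j\ge2$, all votes of $h$ are therefore $+1$, and the move is unanimous.

For the test, guess a vote for each of the $t$ hospitals, delete its arcs with the opposite vote, and search for a positive move as in Theorem 1. A move has at most one arc at any other hospital. ∎

## 4 Hardness for the remaining rules

**Theorem 3.** Fix a rule $\rho$ and an integer $Q\ge k=k(\rho)$. For HR$^+$ instances with quotas at most $Q$, the following hold under $\rho$.

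1. Testing whether a matching is popular is coNP-complete, even if a stable matching is perfect.
2. Deciding whether some popular matching contains $k$ given edges is $\Sigma_2^p$-complete, even if a stable matching is perfect.
3. Deciding whether some popular matching contains $k-1$ given edges is $\Sigma_2^p$-complete, even if a stable matching places all residents and leaves just one seat empty.

All three statements also hold for max-popularity.

For bounded quotas, $\rho$ is a finite table, so membership in these classes is immediate. We describe one reduction and prove its correctness in Lemmas 3–5. Its arrangement of clauses follows the classical reduction for paths avoiding forbidden pairs [7]. Here a hospital on which $\rho$ is not optimal plays the role of a forbidden pair.

### 4.1 The construction

The following problem is $\Sigma_2^p$-complete [16]. Given a CNF formula $\varphi(X,Y)$, is there an assignment $\alpha$ to $X$ for which $\varphi(\alpha,Y)$ is unsatisfiable? For $X=\emptyset$ it is coNP-complete.

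First remove tautological clauses, and repeatedly eliminate $Y$-variables that occur with only one sign. Then replace each $\xi\in X$ by a new $Y$-variable $\xi'$, and append the clauses $(\neg\xi\vee\xi')$ and $(\xi\vee\neg\xi')$, in this order. The answer is unchanged. Now every $Y$-variable occurs with both signs. Every $X$-variable occurs just twice: negatively in one clause and positively in the next. Let the clauses be $C_1,\dots,C_s$.

We use three gadgets. Hospitals have quota one unless stated otherwise. Two of the gadgets have *gates*, each with an entrance hospital and an exit resident.

**Link.** A link consists of a resident $u$ and a hospital $\hat u$ that list each other.

**Trap.** A trap has a hospital $h$ of quota $k$, hospitals $g_1,\dots,g_k$, and residents $a_i,x_i$ for $1\le i\le k$. The lists are

$$a_i:\ h,\qquad x_i:\ g_i,h,\qquad g_i:\ x_i.$$

Fix an alternating word of length $2k$ on which $\rho$ is not optimal, and call it *critical*.

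- If it is $(\mathsf{xa})^k$, the list of $h$ is $x_1,a_1,x_2,a_2,\dots,x_k,a_k$.
- If it is $(\mathsf{ax})^k$, the list of $h$ is $a_1,x_2,a_2,\dots,x_k,a_k,x_1$. We then reverse the list of $x_1$ to $h,g_1$, and call $x_1$ *exceptional*.

In both cases the pairs $(x_i,a_i)$ form an optimal pairing of the critical word. Gate $i$ has entrance $g_i$ and exit $a_i$.

**Switch.** A switch has these lists.

| Residents | Hospitals |
|---|---|
| $p:\ d,\hat c,d'$ | $d:\ p',b,p$ |
| $p':\ d',d$ | $d':\ p,p'$ |
| $b:\ \hat b,d$ | $\hat b:\ b$ |
| $c:\ \hat c$ | $\hat c:\ c,p$ |

Its negative gate has entrance $\hat b$ and exit $p'$. Its positive gate has entrance $d$ and exit $c$.

**The core.** Take links $u_0,\dots,u_s$, called *junctions*. For each $X$-variable take a switch, and give its gates to the occurrences with the corresponding signs. For each pair of complementary occurrences of a $Y$-variable take a trap. Give its gate $k$ to the earlier occurrence, and its gates $k-1,\dots,1$ to the later one. Every occurrence receives at least one gate.

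For each occurrence in $C_\ell$, build a *lane* as follows. Put its gates in a row, with the gates of any one trap consecutive and in decreasing order. Insert a new link between consecutive gates. Put the link $u_{\ell-1}$ before the row and the link $u_\ell$ after it. Join each gate's entrance to the resident of the preceding link, and its exit to the hospital of the following link.

A link vertex puts such new neighbours at the front of its list. A trap or switch vertex puts them at the end.

**The frame.** Take one more trap, whose vertices carry a star. Add residents $y,w,v_1,\dots,v_{k-1}$ and hospitals $\hat y,z,\hat v_1,\dots,\hat v_{k-1}$. The vertices $h^*$ and $x_i^*$ keep their trap lists. The other lists are below, with sets ordered arbitrarily.

| Residents | Hospitals |
|---|---|
| $y:\ g_k^*,\hat y$ | $g_k^*:\ y,x_k^*$ |
| $a_k^*:\ h^*,\hat y,\hat u_0$ | $\hat y:\ y,a_k^*,w$ |
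| $v_i:\ g_i^*,\hat v_i\quad(i<k)$ | $g_i^*:\ x_i^*,v_i\quad(i<k)$ |
| $a_i^*:\ h^*,\hat v_{i-1}\quad(1<i<k)$ | $\hat v_{i-1}:\ a_i^*,v_{i-1}\quad(1<i<k)$ |
| $a_1^*:\ h^*,z$ | $\hat v_{k-1}:$ all core residents, $v_{k-1}$ |
| $w:\ \hat y$, all core hospitals, $z$ | $z:\ a_1^*,u_s,w$ |

The hospital $\hat u_0$ puts $a_k^*$ first. With this exception, core vertices put their frame neighbours at the end of their lists.

Call this instance $G$, and let $G^\circ=G-w$. The forced edges in $G^\circ$ and $G$ are, respectively,

$$F^\circ=\{(a_i^*,h^*):2\le i\le k\},\qquad F=F^\circ\cup\{(w,z)\}.$$

### 4.2 Correctness

For an assignment $\alpha$ to $X$, define a matching $M_\alpha$ as follows. In every trap, match each $a_i$ to $h$ and each $x_i$ to $g_i$. Match every hatted hospital to the resident of the same name, and match $w$ to $z$ if $w$ is present. In a switch use $pd,p'd'$ if its variable is false, and $pd',p'd$ if it is true.

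The lists give the following weights for the arcs that leave residents in the exchange digraph of $M_\alpha$.

- The arc $y\to x_k^*$ has weight $2$, and $a_k^*\to y$ has weight $-2$.
- In every trap, $x_i\to a_j$ has weight $0$ if $j\ge i$, and $-2$ otherwise.
- In a false switch, $p\to c$ has weight $-2$. In a true switch, $b\to p'$ has weight $-2$.
- All other such arcs have weight $0$.

In $G^\circ$, the arcs that entered $w$ enter the sink of $z$ instead, with the same weights.

**Lemma 3.** $G$ has a perfect stable matching. $G^\circ$ has a stable matching that places all residents and leaves only $z$ empty.

*Proof.* The only edge blocking $M_\alpha$ is $(y,g_k^*)$. Apply the move $y\to x_k^*\to a_k^*\to y$.

Now $y$ and $g_k^*$ have their first choices. The resident $x_k^*$ would prefer only $g_k^*$, and $\hat y$ would prefer only $y$. The resident $a_k^*$ would prefer only $h^*$, which holds $k$ better residents. The worst resident of $h^*$ has improved, and no other vertex has changed partners. So the new matching is stable. ∎

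Call a move *safe* if, at every hospital, it uses either at most one arc, or exactly the trap arcs $x_i\to a_i$ with $i<k$. The resulting words are alternating and shorter than $2k$, so $\rho$ is optimal on them. Therefore a safe move of positive score gives a matching that wins under $\rho$.

**Lemma 4.** Every popular or max-popular matching of $G$ that contains $F$ equals some $M_\alpha$. The same holds for $G^\circ$ and $F^\circ$.

*Proof.* Let $M$ be such a matching. The stable matching of Lemma 3 is maximum, so it does not beat $M$. By Lemma 1, $M$ places all residents and fills every hospital other than $z$. In $G^\circ$ this leaves $z$ empty, and in $G$ the hospital $z$ holds $w$.

Hence $a_1^*$ is at $h^*$, which then holds all the $a_i^*$. It follows in turn that each $x_i^*$ is at $g_i^*$, that $y$ is at $\hat y$, and that each $v_i$ is at $\hat v_i$. So the frame is matched as in $M_\alpha$, and $M$ restricts to a perfect matching of the core.

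Suppose that a core edge $(r,h')$ blocks $M$, where $h'$ prefers $r$ to $r'\in M(h')$. In $G$, consider the move

$$w\to r\to r'\to v_{k-1}\to x_{k-1}^*\to a_{k-1}^*\to\cdots\to v_1\to x_1^*\to a_1^*\to w.$$

The arc $r\to r'$ has weight $2$, and the others have weight $0$. In $G^\circ$, start at the source of $M(r)$ and end at the sink of $z$; the score is then $1$. Both moves preserve size, and they are safe because $M(r)\ne h'$. This is a contradiction, so $M$ is stable within the core.

Mutual first choices in the core are therefore matched. These include $b\hat b$, $c\hat c$, and $x_ig_i$ for all non-exceptional $x_i$. Each $a_i$ ranks its trap hospital first, and that hospital prefers $a_i$ to an exceptional $x_1$. So every trap is matched as in $M_\alpha$.

Among the remaining vertices, $p,p'$ rank $d,d'$ above all others, and conversely. So each switch is in one of its two states. Only links remain, and distinct links are not adjacent. Hence $M=M_\alpha$ for some $\alpha$. ∎

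**Lemma 5.** The following hold in both $G$ and $G^\circ$. If $\varphi(\alpha,Y)$ is satisfiable, then $M_\alpha$ is beaten by a maximum matching. Otherwise $M_\alpha$ is popular.

*Proof.* Call a lane *open* unless it belongs to an $X$-literal that is false under $\alpha$. An open lane of $C_\ell$ carries a path of weight-zero arcs from $u_{\ell-1}$ to $u_\ell$, which we call its *route*. The route crosses a trap gate by $x_i\to a_i$, a negative gate by $b\to p\to p'$, and a positive gate by $p'\to p\to c$. Routes meet only at junctions.

Suppose that $\varphi(\alpha,Y)$ is satisfiable. Choose a true literal in every clause, and join their routes into the move

$$w\to y\to x_k^*\to a_k^*\to u_0\to\cdots\to u_s\to w.$$

It has score $2$. In $G^\circ$, start at the source of $\hat y$ and end at the sink of $z$, for a score of $1$. No two chosen literals are complementary, so the move is safe. It also preserves size. This proves the first claim.

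Now suppose that some matching beats $M_\alpha$. By Lemma 2, the pairing chosen by $\rho$ contains a positive move $K$. It has the following property.

(†) *There is no trap in which $K$ uses all $k$ arcs $x_i\to a_i$.*

Indeed, the word of that trap's hospital would be the critical word, and $\rho$ would have paired it optimally.

The move $K$ contains the only positive arc, $y\to x_k^*$, and no arc of weight $-2$. If $K$ is a cycle, it enters $y$ from $w$. If $K$ is a path, it starts at a source and loses one there, since all residents are matched. It cannot lose another one at its end, so it ends at the sink of $z$. In either case $K$ contains a simple path $\Pi$ of weight-zero arcs from $x_k^*$ to $w$ or to the sink of $z$.

The path $\Pi$ must begin with $x_k^*\to a_k^*\to u_0$. Suppose that it later visits $v_{k-1}$. It continues to $x_{k-1}^*$, and then to $a_{k-1}^*$, because $a_k^*$ has been visited. By induction it uses every arc $x_i^*\to a_i^*$, contrary to (†). So $\Pi$ runs from $u_0$ to $u_s$ inside the core.

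We claim that it follows routes. The only core residents on no route are $c$ in a false switch and $b$ in a true switch. Within the core, the former has no entering arc of weight zero, and the latter has no leaving one. So $\Pi$ avoids them. Among the other core residents, the weight-zero arcs on no route are these, where $u_\ell$ denotes the junction between the two lanes of a switch:

- $x_i\to a_j$ with $j>i$, in a trap;
- $p'\to p$ and $u_\ell\to p$, in a false switch;
- $p\to p'$ and $p'\to u_\ell$, in a true switch.

Each leads either to an earlier node of the same route, or to an inner node of a route of an earlier clause. Consider the first such arc on $\Pi$. In the former case its head has already been visited. In the latter case $\Pi$ cannot reach $u_s$ without revisiting the last junction it has seen, because no weight-zero core arc jumps forward over a junction. This proves the claim.

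Thus $\Pi$ selects an open lane in every clause. By (†), it selects no two complementary $Y$-literals. Hence $\varphi(\alpha,Y)$ is satisfiable. ∎

*Proof of Theorem 3.* The instances have polynomial size and quotas at most $k$, and Lemma 3 gives the stated restrictions. Each $M_\alpha$ is a maximum matching. Part 1 follows from Lemma 5 applied to $G$ with $X=\emptyset$. Parts 2 and 3 follow from Lemmas 4 and 5, applied to $G$ and $G^\circ$ respectively. ∎

**Corollary 1.** Fix $\rho$ and $Q$. Given an HR$^+$ instance with quotas at most $Q$, a perfect matching, integer edge costs and a budget, consider whether some popular perfect matching meets the budget. This problem is polynomial if $Q<k(\rho)$, and $\Sigma_2^p$-complete otherwise.

*Proof.* Under the adversarial rule, a min-cost popular perfect matching can be found in polynomial time [12, Theorem 4]. With Theorem 1, this gives the first case. For the second, give the edges of $F$ cost $-1$ and all other edges cost $0$, and take the budget $-k$. ∎

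## 5 Popular edges and strong popularity in the LCSM$^+$ problem

We now allow classes and arbitrary admissible schemes.

### 5.1 Popular edges

Under the sorted rule, forcing two edges into a popular perfect matching is $\Sigma_2^p$-complete. Forcing one is easy, for the following reason: when it is impossible, a single opponent defeats every perfect matching that contains the edge.

**Theorem 4.** Given an LCSM$^+$ instance with a perfect matching, one can compute in polynomial time a family $\mathcal N$ of at most $m$ perfect matchings such that the following hold under all admissible pairings.

1. No perfect matching beats a member of $\mathcal N$.
2. If an edge $e$ lies in no member of $\mathcal N$, then one member of $\mathcal N$ beats every perfect matching that contains $e$.

Hence, under every admissible scheme, $\bigcup\mathcal N$ is the set of edges that lie in popular perfect matchings. If a stable matching is perfect, it is also the set of edges that lie in popular matchings.

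The proof combines the levels of [11, 15] with rotations [9]. Lemma 6 bounds the votes, and Lemma 7 constructs the family.

Give each edge $(r,h)$ a copy $(r,h,i)$ at every *level* $i\in\mathbb Z$. Residents prefer lower levels, hospitals prefer higher levels, and the original lists break ties. A set of copies at $h$ is *independent* if its residents are distinct and form a feasible set. Since the classes are laminar, this defines a matroid.

A *levelling* $L$ consists of one copy of each edge of a perfect matching. So $L(h)$ is a basis for each $h$. A copy $f$ at $h$ is *rejected* by $L$ if it is spanned by the members of $L(h)$ that $h$ strictly prefers to $f$. Equivalently, $f\notin L$ and $f$ is the worst element of the unique circuit in $L(h)+f$. The levelling is *stable* if, for every resident $r$, it rejects all copies that $r$ prefers to $L(r)$.

A stable levelling can be found in polynomial time. A stable matching in the instance $G_{|\mathcal R|}$ of [15] gives a matching with levels $0,\dots,|\mathcal R|-1$ that satisfies the stability condition for copies in this range. This matching has maximum cardinality [15, Section 4.2], so here it is perfect. Copies of negative level are then rejected, and no resident prefers a copy above the range.

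The next lemma uses a potential of the kind found in [2], and records when the resulting inequality is strict.

**Lemma 6.** Let $L$ be a stable levelling of $N$, let $M$ be a matching, and let $P$ be admissible.

1. If $M$ is perfect, or if all levels of $L$ lie in $\{0,1\}$, then $\Delta_P(N,M)\ge0$.
2. Suppose that $M$ is perfect and that some $(a,h)\in M\setminus N$ has a rejected copy that $a$ ranks below $L(a)$. Then $\Delta_P(N,M)>0$.

*Proof.* Let $\lambda(r)$ be the level of $L(r)$, and put $\pi(r)=2\lambda(r)-1$. Take $(a,h)\in M\setminus N$. The partner $x$ of $a$ at $h$ is a real resident, since $N$ is perfect. Write $\sigma=vote_a(h,N(a))$ and $\tau=vote_h(a,x)$.

The resident $a$ prefers $(a,h,i)$ to $L(a)$ exactly when $i<\lambda(a)+\sigma/2$. Since $N(h)-x+a$ is feasible, $L(x)$ lies in the circuit of $(a,h,i)$. So if this copy is rejected, then $i<\lambda(x)-\tau/2$. Both thresholds lie in $\mathbb Z+\frac12$. Stability therefore gives $\lambda(a)+\sigma/2\le\lambda(x)-\tau/2$, that is,

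$$\sigma+\tau\le\pi(x)-\pi(a).\tag{1}$$

A copy as in part 2 has its level strictly between the thresholds, and so makes (1) strict.

If $M$ is perfect, sum (1) over $M\setminus N$. The left sides add up to $\Delta_P(M,N)$. On the right, each resident whose hospital changes appears once with each sign, so the sum is zero. This proves both claims for perfect $M$.

If the levels lie in $\{0,1\}$, then $\pi=\pm1$. For general $M$, add the inequality $-1\le\pi(x)$ for every $x$ paired with a dummy, and $-1\le-\pi(a)$ for every $a$ unmatched in $M$. These account for the remaining votes, and the right sides again cancel. ∎

**Lemma 7.** Let $L_0$ be a stable levelling, and let $L^+$ be obtained by raising all its levels by one. In polynomial time one can find stable levellings $L_0,L_1,\dots,L_T=L^+$, with $T\le m$, such that for every resident $r$ and every $j<T$:

- $r$ weakly prefers $L_j(r)$ to $L_{j+1}(r)$;
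- every copy strictly between these two in the order of $r$ is rejected by $L_j$.

*Proof.* The levelling $L^+$ is stable, because the definitions are invariant under a shift of levels. Suppose that we have reached a stable $L\ne L^+$ that every resident weakly prefers to $L^+$. Call $r$ *active* if $L(r)\ne L^+(r)$. The stability of $L^+$ gives the following.

(∗) *If a resident $r$ weakly prefers a copy $f$ to $L^+(r)$, then $f$ is spanned by members of $L^+$ that its hospital ranks at least as high as $f$.*

This applies to every member of $L$. So a copy rejected by $L$ is also rejected by $L^+$. In particular, $L$ rejects no member of $L^+$.

For an active $r$, let $f_r$ be the best copy below $L(r)$, in the order of $r$, that $L$ does not reject. Then $r$ weakly prefers $f_r$ to $L^+(r)$. Let $o_r\in L$ be the worst element, for the hospital, of the circuit of $f_r$.

Statement (∗) applies to all the other elements of this circuit, and they span $o_r$. Hence $L^+$ rejects $o_r$, so the resident $r'$ of $o_r$ is active. The map $r\mapsto r'$ on active residents therefore has a cycle, possibly a loop. Define $L'$ by replacing $L(r)$ with $f_r$ for every $r$ on this cycle.

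Consider one hospital. Its leaving copies $o_r$ are distinct. Perform its exchanges of $o_r$ for $f_r$ one at a time, taking the worst $o_r$ first. The circuit of $f_r$ contains no element worse than $o_r$, so it is still intact when its turn comes. Each exchange thus keeps a basis, and the removed element is spanned by better elements of the new basis. It follows that $L'$ is a levelling. It rejects all removed copies, and all copies rejected by $L$.

A copy that $r$ prefers to $L'(r)$ is better than $L(r)$, or is the removed copy $L(r)$, or lies strictly between $L(r)$ and $f_r$. In each case $L'$ rejects it. So $L'$ is stable, and we continue from $L'$.

Each resident $r$ has exactly $\deg(r)$ copies after $L_0(r)$, up to and including $L^+(r)$. Some resident advances in every step. Hence there are at most $m$ steps, each taking polynomial time. ∎

*Proof of Theorem 4.* Let $\mathcal N$ consist of the matchings underlying $L_0,\dots,L_{T-1}$. Note that $L_T$ has the same underlying matching as $L_0$. Part 1 follows from Lemma 6(1).

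Suppose that $e=(r,h)$ lies in no member of $\mathcal N$. One copy of $e$ lies strictly between $L_0(r)$ and $L^+(r)$ in the order of $r$. Since $r$ never receives this copy, it lies strictly between $L_j(r)$ and $L_{j+1}(r)$ for some $j$. By Lemma 7 it is rejected by $L_j$. By Lemma 6(2), the matching underlying $L_j$ beats every perfect matching that contains $e$. This proves part 2.

If a stable matching is perfect, place it at level zero and use it as $L_0$. All levels then stay in $\{0,1\}$, so every member of $\mathcal N$ is popular by Lemma 6(1). By Lemma 1, every popular matching is perfect. So part 2 excludes all other edges. ∎

### 5.2 Strongly popular matchings

A matching $M$ is *strongly popular* under a scheme if $\Delta_P(N,M)<0$ for every $N\ne M$, where $P$ is the pairing that the scheme selects for $(N,M)$.

**Theorem 5.** In an LCSM$^+$ instance, a matching that is strongly popular under one admissible scheme is strongly popular under all of them. In polynomial time one can find such a matching or report that there is none.

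*Proof.* By [4, Lemma 12], one can compute in polynomial time a matching $D$ such that $\Delta_P(D,N)\ge0$ for all $N$ and all admissible $P$, with strict inequality if $|N|>|D|$. (Admissible pairings are "weakly feasible" in the terminology of that paper.)

Let $S$ be a stable matching. Form an instance $G_S$ by deleting the vertices that have no partner in $S$ and lowering each $q(h)$ to $|S(h)|$. Then $S$ is perfect in $G_S$. Two perfect matchings of $G_S$ have the same admissible pairings and votes in $G_S$ as in $G$. Let $\mathcal N$ be the family that Theorem 4 gives for $G_S$. Consider the condition

$$D=S\quad\text{and}\quad\mathcal N=\{S\}.\tag{2}$$

Suppose that $M$ is strongly popular under some admissible scheme. Neither $S$ nor $D$ ever loses, so $M=S=D$. No member of $\mathcal N$ loses to $S$, so $\mathcal N=\{S\}$. Thus (2) holds.

Conversely, assume (2), and suppose that $\Delta_P(N,S)\ge0$ for some $N\ne S$ and some admissible $P$. Since $S=D$, we have $|N|\le|S|$. By Lemma 1, $N$ is then a perfect matching of $G_S$. It contains an edge outside $S$, so $S$ beats it by Theorem 4(2). This is a contradiction.

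Hence (2) makes $S$ strongly popular under every admissible scheme, and (2) can be checked in polynomial time. ∎

**Discussion:** Perfectness cannot be dropped from Theorem 4. Take the sorted rule and the instance $G^\circ$ of a formula for which a suitable $\alpha$ exists. The single edge of $F^\circ$ then lies in a popular matching. Under the adversarial rule it does not. Indeed, the proof of Lemma 4 still applies, and every $M_\alpha$ has a positive move from the source of $\hat y$ through $y,x_2^*,a_2^*,u_0,v_1,x_1^*,a_1^*$ to the sink of $z$.

The hardness results for the sorted rule apply to **corr** in the LCSM$^+$ problem, which contains HR$^+$. Theorem 2 is proved only without classes. We do not know whether testing popularity under **corr** is fixed-parameter tractable in the total number of classes of the hospitals with quota above one.

## References

1. P. Biró, R. W. Irving, and D. F. Manlove. Popular matchings in the marriage and roommates problems. In *CIAC*, 2010.
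2. F. Brandl and T. Kavitha. Popular matchings with multiple partners. arXiv:1609.07531.
3. M. Bullinger and M. Gilboa. Settling the complexity of popularity in additively separable and fractional hedonic games. arXiv:2411.05713.
4. G. Csáji, T. Király, and Y. Yokoi. Solving the maximum popular matching problem with matroid constraints. arXiv:2209.02195.
5. Á. Cseh and T. Kavitha. Popular edges and dominant matchings. In *IPCO*, 2016.
6. Y. Faenza, T. Kavitha, V. Powers, and X. Zhang. Popular matchings and limits to tractability. In *SODA*, 2019.
7. H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, 2(3), 1976.
8. P. Gärdenfors. Match making: assignments based on bilateral preferences. *Behavioral Science*, 20, 1975.
9. D. Gusfield and R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.
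10. C.-C. Huang. Classified stable matching. In *SODA*, 2010.
11. T. Kavitha. A size-popularity tradeoff in the stable marriage problem. *SIAM Journal on Computing*, 43(1), 2014.
12. T. Kavitha and K. Makino. Perfect matchings and popularity in the many-to-many setting. arXiv:2411.00384.
13. T. Király and Z. Mészáros-Karkus. Finding strongly popular $b$-matchings in bipartite graphs. *European Journal of Combinatorics*, 88, 2020.
14. M. Nasre and P. Nimbhorkar. Popular matching with lower quotas. arXiv:1704.07546.
15. M. Nasre and A. Rawat. Popularity in the generalized Hospital Residents setting. arXiv:1609.07650.
16. L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1), 1976.
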